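# Efficient estimation of a cumulative distribution function under interval censoring "case 1" with dependent lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study current status data whose lifetimes form a stationary sequence of unknown law, with strong mixing coefficients $O(1/m)$. The inspection times are i.i.d., independent of the lifetimes, and have an unknown continuous distribution. For the design-weighted $\mathbb L_2$ risk over warped Besov balls of smoothness $s>1$, we determine the exact asymptotic local minimax risk around every law of smoothness greater than $s$. The Bernoulli variance $F(1-F)$ is replaced by the value of a variational problem. The resulting risk is strictly smaller than under independence unless the warped lifetimes are independent. It can be smaller by an unbounded factor, even compared with using all the other observations as covariates. One estimator attains this risk without knowing the smoothness, the design or the dependence. We also construct an isotonic estimator whose Chernoff limit, at a point where the warped lifetime density is positive, has the same reduced variance.

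**Key words and phrases:** Adaptive estimation, Exact minimax risk, Interval censoring, Strong mixing, Warped wavelets.

**AMS Subject Classifications:** 62G05, 62G20, 62N02.

## 1 Introduction

In the interval censoring "case 1" model, each lifetime $X_i$ is compared once with an inspection time $U_i$. The data are $(\delta_1,U_1),\dots,(\delta_n,U_n)$, where
$$\delta_i=\mathbf 1_{\{X_i\le U_i\}},$$
and the target is the common distribution function $F$ of the lifetimes.

For independent data the theory is sharp. The nonparametric maximum likelihood estimator (NPMLE) has a cube-root limit law [15], adaptive rates are given in [3], and Efromovich [9, 10] obtained exact minimax risks. The noise level in this theory is $F(1-F)$.

Chesneau and Willer [7] considered dependent data. Assuming exponential strong mixing, a known design, and conditions on the marginal and joint densities, they showed that warped wavelets recover the independent rate up to a logarithm. Limit laws for order restricted estimators under dependence are developed in [1]. These works ask whether the usual estimators withstand dependence. They leave open how well $F$ can be estimated when the dependence is unknown.

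For uncensored data, a parametric model of the dependence can improve the estimation of $F$ [6]. For a Markov chain with unknown transitions, however, the empirical distribution is already efficient [13]. We show that current status data behave differently. With mixing lifetimes and an independent i.i.d. inspection sequence, we prove the following.

* The exact local minimax risk over warped Besov balls with $s>1$ is governed by a new variance $\sigma_*^2$, defined in (2.2). A fully adaptive estimator attains it (Theorem 5.1).
* For a given marginal law, independence of the warped lifetimes is the unique least favourable case. The variance $\sigma_*^2$ can vanish even when the status $\delta_0$ cannot be predicted exactly from $U_0$ and the other observations (Theorem 5.2).
* At a point where the warped density is positive, an isotonic estimator has the limit law of the NPMLE with $\sigma_*^2$ in place of $F(1-F)$ (Theorem 5.3).

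We need no condition on joint densities. On the other hand, we assume more about the inspections than [7], where they may be dependent and only $X_i$ and $U_i$ need be independent. Theorem 5.4 shows that the gain disappears in that wider model.

The closest ideas come from independent data with covariates. Augmentation by terms of mean zero is due to Robins and Rotnitzky [19], and was applied to current status data in [20] and [21]. Using the neighbouring observations as covariates is one part of our method. The other part weights each observation according to how its neighbours were inspected, in the spirit of Birgé's estimator for interval censoring "case 2" [2, 14]. Our lower bound shows that these two devices together exhaust the information carried by the dependence.

Section 2 states the assumptions and defines $\sigma_*^2$. Section 3 describes the function classes, and Section 4 the estimators. The results are in Section 5 and their proofs in Section 6.

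## 2 Notations and assumptions

### 2.1 Assumptions on the process

All variables take values in $[0,1]$. Atoms of $F$ at $0$ and $1$ are allowed; they represent events outside the inspection window. The $U_i$ are i.i.d. with a continuous distribution function $G$, and are independent of the strictly stationary sequence $(X_i)_{i\in\mathbb Z}$. Set
$$T_i=G(X_i),\qquad V_i=G(U_i),\qquad Y_i=(V_i,\delta_i).$$
The $V_i$ are uniform, and $\delta_i=\mathbf 1_{\{T_i\le V_i\}}$ almost surely.

Let $P$ be the law of $T=(T_i)_{i\in\mathbb Z}$. Let $H(v)=\mathbb P(T_0\le v)$ for $v<1$, and put $H(1)=H(1-)$. Then $F=H\circ G$ holds $G$-almost everywhere. Every stationary $P$ can occur with every $G$, by taking $X_i=G^{-1}(T_i)$.

Fix positive numbers $a_m$ with $\sup_m ma_m<\infty$. We assume that, for every $m\ge1$,
$$\alpha(m):=\sup_{A\in\sigma(T_i,\,i\le0),\ B\in\sigma(T_i,\,i\ge m)}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le a_m. \tag{2.1}$$

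### 2.2 The efficient variance

A *local function* is a bounded measurable function of finitely many $y_j\in[0,1]\times\{0,1\}$, $j\neq0$. A local function $W$ is an *admissible weight* if
$$\mathbb E\,W\big((V_j,\mathbf 1_{\{t_j\le V_j\}})_{j\ne0}\big)=1\quad\text{for every deterministic } t\in[0,1]^{\mathbb Z}.$$
This property does not involve $P$. For $v\in[0,1)$, define
$$\sigma_*^2(v)=\inf_{W,\Pi}\ \mathbb E\big(W\,\mathbf 1_{\{T_0\le v\}}-\Pi\big)^2, \tag{2.2}$$
where $W$ is admissible, $\Pi$ is local, and both are evaluated at $(Y_j)_{j\ne0}$. Given $V_0=v$, the variable $W\delta_0-\Pi+\mathbb E\Pi$ has mean $H(v)$. Thus $\sigma_*^2(v)$ is the least variance among these substitutes for $\delta_0$.

For comparison, set
$$\sigma^2_{\rm cov}(v)=\mathbb E\,{\rm Var}\big(\mathbf 1_{\{T_0\le v\}}\mid Y_j,\ j\ne0\big),\qquad \sigma^2_{\rm ind}(v)=H(v)(1-H(v)).$$
We write $D_*(P)$, $D_{\rm cov}(P)$ and $D_{\rm ind}(P)$ for the integrals of these three variances over $[0,1]$.

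## 3 Warped wavelets and Besov balls

Let $\{\phi_{\tau,k}\}\cup\{\psi_{j,k}:j\ge\tau,\ 0\le k<2^j\}$ be a continuously differentiable orthonormal wavelet basis on $[0,1]$ with $N\ge2$ vanishing moments [8]. The function $\psi_{j,k}$ is supported within distance $C2^{-j}$ of $v_{j,k}=k2^{-j}$, and
$$|\psi_{j,k}|\le C2^{j/2},\qquad |\psi_{j,k}'|\le C2^{3j/2}.$$
Expanding $H$ in this basis amounts to expanding $F$ in the warped basis of [16].

Write $\beta_{j,k}=\int H\psi_{j,k}$ and $\beta_j=(\beta_{j,k})_k$, and let $|\cdot|$ be the Euclidean norm. The class $\mathcal P(s,M)$ consists of the stationary laws satisfying (2.1) and
$$|\beta_j|^2\le M2^{-2js},\qquad j\ge\tau. \tag{3.1}$$
If $s>1$, then $H$ is absolutely continuous and $\|H'\|_2\le C+C\sum_j2^j|\beta_j|\le C$.

The risk of an estimator $\tilde F$ is
$$R_n(\tilde F,P)=\mathbb E\int(\tilde F-F)^2\,dG.$$
For uniform $G$, the ball and the risk are those of [7].

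Given $P_0$ and an integer $q\ge1$, let $\mathcal N_q$ be the set of $P\in\mathcal P(s,M)$ under which the law of $(Y_1,\dots,Y_q)$ is within $1/q$, in total variation, of its law under $P_0$. Finally, put
$$\mathcal R(x)=\sum_{j\ge\tau}\frac{M2^{-2js}\cdot2^jx}{M2^{-2js}+2^jx},\qquad \rho_n=n^{-2s/(2s+1)}.$$
The function $\mathcal R$ is increasing and concave, and $\mathcal R(x)\asymp x^{2s/(2s+1)}$ on $[0,1]$.

## 4 Estimators

**Control variates.** Consider the following functions of $y=(v,\delta)$:
$$1,\qquad \cos(\pi rv),\qquad (2\delta-1)\sin(\pi rv),\qquad r\ge1. \tag{4.1}$$
A *monomial* is a finite product $\omega=\prod_{j\neq0}e_j(y_j)$ of such functions. It is *null* if at least one factor is a cosine.

Consider all triples $(r,\omega,\epsilon)$ with $r\ge0$ an integer, $\omega$ a monomial and $\epsilon\in\{0,1\}$, where $\epsilon=1$ is allowed only for null $\omega$. The size of a triple is the larger of its greatest lag $|j|$ and the sum of all its frequencies. List the triples as $(r_l,\omega_l,\epsilon_l)_{l\ge1}$ by nondecreasing size. The $l$-th has size at most $l$.

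Let $p=\lceil\ln n\rceil$, let $\hat G_n$ be the empirical distribution function of the $U_i$, and put $\hat V_i=\hat G_n(U_i)$. For $l\le p$ and $p<i\le n-p$, set
$$\hat\omega_{l,i}=\omega_l\big((\hat V_{i+j},\delta_{i+j})_{j\ne0}\big),\qquad \hat\xi_{l,i}=\cos(\pi r_l\hat V_i)\,\delta_i^{\epsilon_l}\,(\hat\omega_{l,i}-\bar\omega_l),$$
where $\bar\omega_l$ is the average of the $\hat\omega_{l,i}$ and $0^0=1$. Put $\hat\xi_i=(\hat\xi_{l,i})_{l\le p}$, with $\hat\xi_i=0$ for the other $2p$ indices. The *corrected responses* are the residuals of a ridge regression:
$$\hat\lambda=\arg\min_{\lambda\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n(\delta_i-\lambda^\top\hat\xi_i)^2+\frac{|\lambda|^2}p\Big\},\qquad \hat Z_i=\delta_i-\hat\lambda^\top\hat\xi_i. \tag{4.2}$$

**The wavelet estimator.** Define $j_1$ by $2^{j_1}\le n^{1/3}<2^{j_1+1}$, and set
$$\hat c_k=\frac1n\sum_i\hat Z_i\phi_{\tau,k}(\hat V_i),\qquad \hat\beta_{j,k}=\frac1n\sum_i\hat Z_i\psi_{j,k}(\hat V_i),$$
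$$\hat D=\Big(\frac1n\sum_i\hat Z_i^2-|\hat c|^2-\sum_{j=\tau}^{j_1}|\hat\beta_j|^2\Big)_+,\qquad t_j=\frac{2^j}n\Big(\hat D+\frac3p\Big).$$
We apply blockwise shrinkage, as in [11] and [4]:
$$\hat H=\sum_k\hat c_k\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\Big(1-\frac{t_j}{|\hat\beta_j|^2}\Big)_+\sum_k\hat\beta_{j,k}\psi_{j,k}.$$
The estimator $\hat F$ is $\hat H\circ\hat G_n$, truncated to $[0,1]$. It uses none of $s$, $M$, $G$, $(a_m)$ or $P$.

**The isotonic estimator.** Fix $x_0$. In the criterion of (4.2), multiply the $i$-th square by
$$n^{1/20}\big(1-n^{1/20}|\hat V_i-\hat G_n(x_0)|\big)_+.$$
Compute the unweighted isotonic regression of the resulting $\hat Z_i$ on $U_i$, for $p<i\le n-p$. Let $\check F(x_0)$ be its value at the largest such $U_i\le x_0$, or $0$ if there is none.

## 5 Performances of the estimators

### 5.1 Theoretical results

**Theorem 5.1** *Suppose that the assumptions of Section 2.1 hold. Let $s>1$, $M>0$, and $P_0\in\mathcal P(s',M)$ for some $s'>s$. Then*
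$$\lim_{q\to\infty}\limsup_{n\to\infty}\ \rho_n^{-1}\Big[\sup_{P\in\mathcal N_q}R_n(\hat F,P)-\mathcal R\Big(\frac{D_*(P_0)}n\Big)\Big]\le0. \tag{5.1}$$
*Conversely, for every $q$,*
$$\liminf_{n\to\infty}\ \rho_n^{-1}\Big[\inf_{\tilde F}\sup_{P\in\mathcal N_q}R_n(\tilde F,P)-\mathcal R\Big(\frac{D_*(P_0)}n\Big)\Big]\ge0, \tag{5.2}$$
*where $\tilde F$ ranges over all estimators, including those that use $G$, $P_0$, $s$ and $M$. Moreover, uniformly over $\mathcal P(s,M)$,*
$$R_n(\hat F,P)\le\mathcal R(D_{\rm ind}(P)/n)+o(\rho_n).$$

So, when $D_*>0$, a dependent sample of size $n$ is worth $nD_{\rm ind}/D_*$ independent observations. The next theorem describes this ratio.

**Theorem 5.2** *Let $P$ be a stationary law.*

*(a) We have $\sigma_*^2\le\sigma^2_{\rm cov}\le\sigma^2_{\rm ind}$. The equality $\sigma_*^2(v)=\sigma^2_{\rm ind}(v)$ holds if and only if the event $\{T_0\le v\}$ is independent of $(T_j)_{j\ne0}$.*

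*(b) We have $D_*(P)=D_{\rm ind}(P)$ if and only if the $T_i$ are independent.*

*(c) There is an exponentially strongly mixing $P$, with $H\in C^\infty[0,1]$, such that $D_*(P)=0<D_{\rm cov}(P)$.*

If $D_*<D_{\rm ind}$, then $\mathcal R(D_*/n)/\mathcal R(D_{\rm ind}/n)$ stays away from $1$, as a term with $2^j\asymp n^{1/(2s+1)}$ shows. Theorem 5.1 applies to the law in (c) for $1<s<N$, provided $M$ and $(a_m)$ are large enough.

**Theorem 5.3** *Suppose that the assumptions of Section 2.1 hold, that $v_0=G(x_0)\in(0,1)$, and that $H$ has a derivative $h_0>0$ at $v_0$. Then*
$$n^{1/3}\big(\check F(x_0)-F(x_0)\big)\ \xrightarrow{d}\ \big(4h_0\,\sigma_*^2(v_0)\big)^{1/3}\,\mathsf Z,$$
*where $\mathsf Z=\arg\min_t\{B(t)+t^2\}$ for a two-sided standard Brownian motion $B$. The NPMLE satisfies the same statement with $\sigma_{\rm ind}^2(v_0)$ in place of $\sigma_*^2(v_0)$.*

For the last result, let $\mathcal N_q^+$ be the set of stationary laws of $(T_i,V_i)_{i\in\mathbb Z}$ with the following properties:

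* $V_0$ is uniform and independent of $T_0$, and (3.1) holds;
* the pairs $(T_i,V_i)$ have mixing coefficients at most $a_m$;
* the law of $(Y_1,\dots,Y_q)$ satisfies the condition defining $\mathcal N_q$.

**Theorem 5.4** *Let $s$, $M$ and $P_0$ be as in Theorem 5.1. Then (5.2) holds with $\mathcal N_q^+$ in place of $\mathcal N_q$ and $D_{\rm ind}(P_0)$ in place of $D_*(P_0)$.*

### 5.2 Conclusion and discussion

Under independent random inspections, serial dependence of the lifetimes is a source of information, and (2.2) measures it exactly. No model of the dependence is needed to extract it.

The results are asymptotic, and we have not studied finite samples. Three questions remain open:

* the exact risk for $s\le1$, where monotonicity constrains the perturbations in our lower bound (we do not claim that the limit in Theorem 5.3 is optimal);
* the exact Lebesgue risk when the design density vanishes;
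* inspection times that are dependent among themselves but independent of the lifetimes.

## 6 Proofs

Throughout, $n$ is large, $C$ is a constant, and $L$ is a quantity of the form $C(\ln n)^C$. Both may change from line to line. In Sections 6.1 and 6.2 they depend only on $s$, $M$, $(a_m)$ and the wavelets.

The covariance of $[0,1]$-valued functions of the past and of the future is at most $\alpha(m)$ in absolute value. Hence transforming each term of a sequence with its own independent auxiliary variable does not increase the mixing coefficients. In particular, by (2.1), every function $g$ with $|g|\le1$ satisfies
$${\rm Var}\Big(\frac1n\sum_{i=1}^ng\big((T_{i+j},V_{i+j})_{|j|\le p}\big)\Big)\le\frac Ln. \tag{6.1}$$

Let $\Gamma_n$ be the empirical distribution function of $V_1,\dots,V_n$, so that $\hat V_i=\Gamma_n(V_i)$. Put $\Delta=\sqrt{\ln n/n}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
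$$\mathbb E\|\Gamma_n-{\rm id}\|_\infty^2\le C/n,\qquad \mathbb P(\|\Gamma_n-{\rm id}\|_\infty>\Delta)\le2n^{-2}. \tag{6.2}$$

### 6.1 Auxiliary results

Let $\nu$ be the product of Lebesgue measure on $[0,1]$ and counting measure on $\{0,1\}$. We also write $\nu$ for its powers. For a finite signed measure $\mu$ on $[0,1]^d$, set
$$\mathcal K\mu(y)=\mu\{t:\mathbf 1_{\{t_j\le v_j\}}=\delta_j\text{ for all }j\}.$$
If $\mu$ is the law of $d$ warped lifetimes, then $\mathcal K\mu\le1$ is the $\nu$-density of the corresponding observations.

The functions (4.1) form an orthogonal basis of $\mathbb L_2(\nu)$, and so do the monomials in any $d$ given coordinates. Let $\mathcal A$ be the closed span of the null ones. Let $\mu_0$ be the law that puts mass $1/3$ at $0$, mass $1/3$ at $1$, and spreads the rest uniformly.

**Proposition 6.1** *Every non-null monomial in $d$ coordinates equals $\mathcal K\mu$ almost everywhere, for some $\mu$ with a bounded density with respect to $\mu_0^{\otimes d}$. A local function $W$ is admissible if and only if $W-1\in\mathcal A$.*

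**Proof of Proposition 6.1.** In dimension one, $\mathcal K$ maps the sum of the unit masses at $0$ and $1$ to the constant $1$. It maps $\pi r\cos(\pi rt)\,dt$ to $(2\delta-1)\sin(\pi rv)$. Tensor products give the first assertion.

Admissibility means that $W-1$ is orthogonal to every $\mathcal K\mu$. By the first assertion, this forces $W-1\in\mathcal A$. Conversely, a null monomial has mean zero for every fixed $t$, so it is orthogonal to every $\mathcal K\mu$. $\square$

Define $\xi_{l,i}$, for all $i\in\mathbb Z$, in the same way as $\hat\xi_{l,i}$, with $V$ in place of $\hat V$ and $\mathbb E\omega_l$ in place of $\bar\omega_l$. Then $\mathbb E(\xi_{l,0}\mid V_0)=0$. For $\epsilon_l=0$, this holds because $(Y_j)_{j\ne0}$ is independent of $V_0$. For $\epsilon_l=1$, it holds because $\mathbb E(\omega_l\mid T,V_0)=0$.

For a finitely supported sequence $\lambda$, set
$$Z_i=\delta_i-\lambda^\top\xi_i,\qquad \varepsilon_i=Z_i-H(V_i),\qquad \sigma_\lambda^2(v)=\mathbb E(\varepsilon_0^2\mid V_0=v).$$
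Conditioning on $V_0=v$ is understood as substitution. We have $\mathbb E(\varepsilon_0\mid V_0)=0$ and $\mathbb EZ_0^2=\int H^2+\int\sigma_\lambda^2$. If $\lambda\in\mathbb R^p$ and $|\lambda|^2\le p$, the explicit form of $\varepsilon_0$ gives, for $v,v'<1$,
$$|\varepsilon_i|\le L,\qquad |\sigma_\lambda^2(v)-\sigma_\lambda^2(v')|\le L\big(|v-v'|+|H(v)-H(v')|\big). \tag{6.3}$$

**Proposition 6.2** *We have $\inf_\lambda\sigma_\lambda^2(v)=\sigma_*^2(v)$ for every $v<1$, and $\inf_\lambda\int\sigma_\lambda^2=D_*(P)$.*

**Proof of Proposition 6.2.** At $V_0=v$, the variable $\varepsilon_0$ has the form $W\mathbf 1_{\{T_0\le v\}}-\Pi$ with $W$ admissible. So $\sigma_\lambda^2\ge\sigma_*^2$.

The observations have densities at most $1$. By Proposition 6.1, we may therefore restrict (2.2) to the countable family in which $W-1$ and $\Pi$ are finite rational combinations of null monomials and of monomials, respectively. For such a pair, $W\delta_0-\Pi+\mathbb E\Pi$ equals $Z_0$ for some $\lambda$ that involves only triples with $r_l=0$. Centring can only reduce the second moment in (2.2). This proves the first assertion, and shows that $\sigma_*^2$ is measurable.

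By dominated convergence, the minimum of finitely many of these variances has an integral arbitrarily close to $D_*$. Partition $[0,1]$ into Borel sets according to which pair attains the minimum. Approximating the indicators of these sets in $\mathbb L_2$ by cosine polynomials gives the second assertion. $\square$

Until the end of Section 6.2, $\lambda\in\mathbb R^p$ is the minimizer of $\int\sigma_\lambda^2+|\lambda|^2/p$, and $D_n=D_n(P)=\int\sigma_\lambda^2$. Comparison with the zero vector gives $|\lambda|^2\le p$ and $D_n\le D_{\rm ind}(P)$.

**Proposition 6.3** *We have*
$$\mathbb E\max_{p<i\le n-p}(\hat Z_i-Z_i)^2\le \frac Ln,\qquad \mathbb E\,\frac1n\sum_{i=1}^n(\hat Z_i-Z_i)^2\le\frac Ln.$$

**Proof of Proposition 6.3.** The control variates are bounded by $2$. For fixed values of the $\delta_i$, they are $L$-Lipschitz in the $V_i$. So (6.1) and (6.2) give $\mathbb E\max_{p<i\le n-p}|\hat\xi_i-\xi_i|^2\le L/n$.

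They also show that $\hat\Sigma=n^{-1}\sum\hat\xi_i\hat\xi_i^\top$ and $\hat u=n^{-1}\sum\delta_i\hat\xi_i$ estimate $\Sigma=\mathbb E\xi_0\xi_0^\top$ and $u=\mathbb E\delta_0\xi_0$ with mean squared error at most $L/n$. Now
$$\hat\lambda-\lambda=(\hat\Sigma+I/p)^{-1}\big(\hat u-u-(\hat\Sigma-\Sigma)\lambda\big),$$
and the inverse has norm at most $p$. This proves the first bound. Each of the other $2p$ indices contributes at most $L/n$ to the second. $\square$

Put
$$\bar m(v)=\frac1n\sum_{i=1}^n\mathbb E(\varepsilon_i\mid T,V_i=v).$$
By (6.1), $\mathbb E\bar m(v)^2\le L/n$ for every $v<1$. Define a random signed measure $\mathbb M$ by
$$\int g\,d\mathbb M=\frac1n\sum_{i=1}^n\varepsilon_ig(V_i)-\int g\,\bar m,$$
and let $\zeta_{j,k}=\int\psi_{j,k}\,d\mathbb M$. These variables are centred given $T$.

**Proposition 6.4** *For every bounded deterministic $g$, with conditional probability at least $1-n^{-5}$ given $T$,*
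$$\Big|\int g\,d\mathbb M\Big|\le L\Big(\frac{\|g\|_2}{\sqrt n}+\frac{\|g\|_\infty}n\Big). \tag{6.4}$$
*With probability at least $1-C/n$, all intervals $I$ satisfy*
$$|\mathbb M(I)|\le L\big(\sqrt{|I|/n}+1/n\big). \tag{6.5}$$
*For $\tau\le j\le j_1$,*
$$\mathbb E\big(|\zeta_j|^2-2^jD_n/n\big)^2\le L2^j/n^2. \tag{6.6}$$

**Proof of Proposition 6.4.** Given $T$, the terms $\varepsilon_ig(V_i)$ with $i$ in one residue class modulo $2p+1$ are independent. Bernstein's inequality in each class gives (6.4).

Apply (6.4) to all intervals with endpoints in $n^{-1}\mathbb Z$. With probability at least $1-1/n$, no cell of this grid contains more than $C\ln n$ of the $V_i$. This gives (6.5).

For (6.6), consider the conditional covariance of $\varepsilon_i\psi_{j,k}(V_i)$ and $\varepsilon_{i'}\psi_{j,k}(V_{i'})$ given $T$. It vanishes if $|i-i'|>2p$. For $i\neq i'$ its absolute value is at most $L\|\psi_{j,k}\|_1^2\le L2^{-j}$, since $V_i$ and $V_{i'}$ are independent. The squared conditional means obey the same bound. Hence
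$$\mathbb E(|\zeta_j|^2\mid T)=\frac{2^j}{n^2}\sum_ig_i+O(L/n),\qquad g_i=\mathbb E\Big(\varepsilon_i^2\,2^{-j}\sum_k\psi_{j,k}^2(V_i)\,\Big|\,T\Big)\le L.$$

By (6.3), $\sigma_\lambda^2$ has total variation at most $L$. Each $\psi_{j,k}^2$ is a probability density concentrated near $v_{j,k}$, so $\mathbb Eg_0=D_n+O(L2^{-j})$. With (6.1), this yields
$$\mathbb E\big(\mathbb E(|\zeta_j|^2\mid T)-2^jD_n/n\big)^2\le L/n^2+L4^j/n^3\le L2^j/n^2.$$

Now replace one $V_i$ by an independent copy, keeping $T$ fixed. At most $2p+1$ summands change, so $\zeta_j$ becomes a vector $\zeta_j'$ with $\|\zeta_j'-\zeta_j\|_{\ell_1}\le L2^{j/2}/n$. Therefore
$$\big||\zeta_j'|^2-|\zeta_j|^2\big|\le L2^{j/2}n^{-1}\big(\|\zeta_j\|_{\ell_\infty}+\|\zeta_j'\|_{\ell_\infty}\big).$$
By (6.4), $\mathbb E(\|\zeta_j\|_{\ell_\infty}^2\mid T)\le L/n$. The Efron–Stein inequality over $V_{1-p},\dots,V_{n+p}$ gives ${\rm Var}(|\zeta_j|^2\mid T)\le L2^j/n^2$. This proves (6.6). $\square$

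**Proposition 6.5** *Let $s>1$ and $P\in\mathcal P(s,M)$. There are an event $\Omega$ with $\mathbb P(\Omega^c)\le L/n$ and decompositions $\hat\beta_j=\beta_j+z_j+e_j$, $\tau\le j\le j_1$, such that*
$$\mathbb E\,\mathbf 1_\Omega\Big(\sum_k\Big(\hat c_k-\int H\phi_{\tau,k}\Big)^2+\sum_j|e_j|^2\Big)\le\frac Ln.$$
*On $\Omega$ we have $\|\Gamma_n-{\rm id}\|_\infty\le\Delta$, $|\hat D-D_n|\le1/p$, and*
$$\big||z_j|^2-|\zeta_j|^2\big|\le Ln^{-1/12}\frac{2^j}n,\qquad |\langle\beta_j,z_j\rangle|\le\frac{L|\beta_j|}{\sqrt n}\big(1+n^{-1/12}2^{j/2}\big). \tag{6.7}$$

**Proof of Proposition 6.5.** Work on the event where $\|\Gamma_n-{\rm id}\|_\infty\le\Delta$, (6.5) holds, and (6.4) holds for the basis functions and the functions $\sum_k\beta_{j,k}\psi_{j,k}$ with $j\le j_1$. Set $z_{j,k}=\int\psi_{j,k}\circ\Gamma_n\,d\mathbb M$. The remainder is
$$\begin{aligned}e_{j,k}={}&\frac1n\sum_i\big(\hat Z_i-Z_i+H(V_i)-H(\hat V_i)\big)\psi_{j,k}(\hat V_i)\\&+\Big(\frac1n\sum_{r=1}^n(H\psi_{j,k})(r/n)-\beta_{j,k}\Big)+\int(\psi_{j,k}\circ\Gamma_n)\,\bar m.\end{aligned}$$

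The $\hat V_i$ form a regular grid, and the supports at one level have bounded overlap. By the Cauchy–Schwarz inequality, the sum over $k$ of the squared first terms is at most
$$\frac Cn\sum_i(\hat Z_i-Z_i)^2+\frac Cn\sum_{r=1}^n\Delta\int_{|v-r/n|\le\Delta}H'(v)^2dv\le\frac Cn\sum_i(\hat Z_i-Z_i)^2+C\Delta^2.$$
The second term is at most $C2^{j/2}/n$ in absolute value, since $H\psi_{j,k}$ has total variation at most $C2^{j/2}$. As $\Delta\le2^{-j}$, the sum over $k$ of the squared third terms is at most $C\int\bar m^2$. Summing over the $O(\ln n)$ levels gives the bound on the $e_j$.

Next, Fubini's theorem gives
$$z_{j,k}-\zeta_{j,k}=-\int_0^1\psi_{j,k}'(u)\big[\mathbb M(\{\Gamma_n\le u\})-\mathbb M([0,u])\big]du.$$
The two sets differ by an interval of length at most $\Delta$. By (6.5),
$$|z_j-\zeta_j|^2\le L4^j\Delta/n\le Ln^{-1/6}2^j/n.$$
Since $|\zeta_j|^2\le L2^j/n$ and $|\langle\beta_j,\zeta_j\rangle|\le L|\beta_j|/\sqrt n$, we obtain (6.7). The scaling coefficients are handled in the same way.

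These bounds show that the unshrunk series is within $\mathbb L_2$ distance $Ln^{-1/3}$ of $H$, apart from a term whose second moment on our event is at most $L/n$. Also $\mathbb E(n^{-1}\sum\hat Z_i^2-\mathbb EZ_0^2)^2\le L/n$. By Markov's inequality, $|\hat D-D_n|\le1/p$ outside a further event of probability at most $L/n$. Removing that event defines $\Omega$. $\square$

### 6.2 Proof of Theorem 5.1: upper bounds

For $t>0$, let $S_t(x)=(1-t/|x|^2)_+x$. This map is $2$-Lipschitz and satisfies
$$|S_t(x)-x|^2\le t,\qquad |S_t(x)|^2\le(|x|^2-t)_+.$$
For vectors $\beta$ and $z$, put $b=|\beta|^2$ and $u=\big||z|^2-t\big|+2|\langle\beta,z\rangle|$. We claim that
$$|S_t(\beta+z)-\beta|^2\le\min\Big\{2|z|^2+2t,\quad \frac{bt}{b+t}+2u,\quad 18b+2(|z|^2-t)_+\Big\}. \tag{6.8}$$
The first and third bounds follow from the properties just listed. For the second, let $c$ be the shrinkage factor and $c^*=b/(b+t)$. The left side is at most
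$$(1-c)^2b+c^2t+u=\frac{bt}{b+t}+(b+t)(c-c^*)^2+u.$$
Since $1-c=t/\max(t,|\beta+z|^2)$, we have $|c-c^*|\le\min\{1,u/(b+t)\}$. This proves (6.8).

Let $K_n=n^{1/(2s+1)}$, so that $\rho_n=K_n/n$, and fix $A>2$. On $\Omega$,
$$D_n+2/p\le nt_j/2^j\le D_n+4/p.$$
We bound $E_j=\mathbb E\,\mathbf 1_\Omega|S_{t_j}(\beta_j+z_j)-\beta_j|^2$ using (6.6)–(6.8). All remainders below are uniform in $P$.

*Levels $2^j<K_n/A$.* The first bound in (6.8) shows that these $E_j$ sum to at most $C\rho_n/A+o(\rho_n)$.

*Levels $K_n/A\le2^j\le AK_n$.* Their number is bounded, and $\mathbb E\mathbf 1_\Omega u=o(\rho_n)$ for each. The function $bt/(b+t)$ is increasing in $b$ and $1$-Lipschitz in $t$. So these $E_j$ sum to at most $\mathcal R(D_n/n)+o(\rho_n)$.

*Levels $2^j>AK_n$.* On $\Omega$,
$$(|z_j|^2-t_j)_+\le\Big(|\zeta_j|^2-\frac{2^jD_n}n-\frac{2^j}{np}\Big)_+\le\frac{np}{2^j}\Big(|\zeta_j|^2-\frac{2^jD_n}n\Big)^2.$$
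So these $E_j$ sum to at most $CA^{-2s}\rho_n+L/n$.

The levels above $j_1$ contribute $O(n^{-2s/3})=o(\rho_n)$. The scaling coefficients and the $e_j$ contribute $o(\rho_n)$, by the Lipschitz property of $S_t$ and Minkowski's inequality. Letting $A\to\infty$ gives
$$\mathbb E\,\mathbf 1_\Omega\|\hat H-H\|_2^2\le\mathcal R(D_n/n)+o(\rho_n).$$

The loss of $\hat F$ is at most $\min\{1,\|\hat H\circ\Gamma_n-H\|_2^2\}$. On $\Omega$, the Cauchy–Schwarz inequality and the bounds on $\psi_{j,k}'$ give
$$\|\hat H\circ\Gamma_n-\hat H\|_2\le2\Delta\|\hat H'\|_2\le C\Delta\big(2^{j_1}\|\hat H-H\|_2+1\big).$$
Since $\Delta2^{j_1}\to0$, we conclude that, uniformly over $\mathcal P(s,M)$,
$$R_n(\hat F,P)\le\mathcal R(D_n(P)/n)+o(\rho_n). \tag{6.9}$$
As $D_n\le D_{\rm ind}$, this proves the last assertion of the theorem.

Given $\eta>0$, Proposition 6.2 provides a fixed $\lambda^0$ with $\int\sigma^2_{\lambda^0}\le D_*(P_0)+\eta$ under $P_0$. This integral is a continuous function, in total variation, of the law of finitely many consecutive $Y_i$. By the definition of $\lambda$, for large $q$,
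$$\sup_{P\in\mathcal N_q}D_n(P)\le D_*(P_0)+2\eta+|\lambda^0|^2/p.$$
Now (5.1) follows from (6.9) and the subadditivity of $\mathcal R$. $\square$

### 6.3 Proof of Theorem 5.1: lower bound

We cut the process into independent blocks and perturb each block in the direction dual to (2.2). Stationary processes built from independent blocks are also used for efficiency bounds in [22]. The last step follows Pinsker's Bayesian argument [18], using the van Trees inequality.

Fix $q$, a small $\eta>0$, and $A>2$. Let $H_0$ and $\sigma_*^2$ refer to $P_0$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and $A$.

**Step 1: regularization.** Draw $(T_1,\dots,T_\ell)$ from $P_0$. Replace each coordinate, independently with probability $\eta$, by a fresh draw from $\mu_0$. The resulting law satisfies $Q_\ell\ge\eta^\ell\mu_0^{\otimes\ell}$, and its marginals are
$$H_\eta(v)=(1-\eta)H_0(v)+\eta(1+v)/3.$$
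The density $f_\ell=\mathcal KQ_\ell$ has a continuous version with values in $[(\eta/3)^\ell,1]$.

Cut each edge of $\mathbb Z$ independently with probability $\eta$. Choose $\ell_0$ so that the block containing $0$ has length at most $\ell_0$ with probability $\varpi\ge1-\eta$. Blocks of length at most $\ell_0$ are called short.

**Step 2: duality.** Fix $i\le\ell\le\ell_0$. Write $f_\ell(v,\delta;y)$ for the density with $i$-th argument $(v,\delta)$ and other arguments $y$. Define
$$\frac1{\kappa_v(y)}=\frac1{f_\ell(v,0;y)}+\frac1{f_\ell(v,1;y)},\qquad \varsigma_{\ell,i}(v)=\min_{W\in1+\mathcal A}\int W^2\kappa_v\,d\nu.$$
The weight $\kappa_v(y)$ is continuous and bounded away from zero, and $1\perp\mathcal A$. So the minimum is attained, and $\varsigma_{\ell,i}$ is positive and continuous. We claim that
$$\varsigma_{\ell,i}(v)\ge(1-\eta)\sigma_*^2(v),\qquad v<1. \tag{6.10}$$

By density, it suffices to consider bounded $W\in1+\mathcal A$, which are admissible. Under $Q_\ell$,
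$$\int W^2\kappa_v\,d\nu=\mathbb E\big(W\mathbf 1_{\{T_i\le v\}}-\Pi\big)^2,\qquad \Pi=W\,\mathbb P(T_i\le v\mid Y_j,\ j\ne i).$$
Condition on the replaced sites and on their fresh values. Then $W$ and $\Pi$ become local functions of the original observations, and $W$ remains admissible. With probability $1-\eta$, site $i$ is not replaced, and the conditional expectation is then at least $\sigma_*^2(v)$. This proves (6.10).

The minimizer $W$ satisfies $W\kappa_v\perp\mathcal A$. Hence $b=W\kappa_v/\varsigma_{\ell,i}(v)$ lies in the closed span of the non-null monomials, and
$$\int b\,d\nu=1,\qquad \int\frac{b^2}{\kappa_v}\,d\nu=\frac1{\varsigma_{\ell,i}(v)}.$$
Let $\varsigma=\min_{i\le\ell\le\ell_0}\varsigma_{\ell,i}$, and note that $\varsigma\le\varsigma_{1,1}\le1/4$. Truncate the expansion of $b$ and apply Proposition 6.1. We obtain a signed measure $\mu_{\ell,i,v}$ of total mass $1$, with a bounded density with respect to $\mu_0^{\otimes(\ell-1)}$, such that $b_{\ell,i,v}=\mathcal K\mu_{\ell,i,v}$ satisfies
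$$\int\frac{b_{\ell,i,v}^2}{\kappa_v}\,d\nu<\frac{1+\eta}{\varsigma(v)}. \tag{6.11}$$
For a fixed measure, (6.11) is an open condition on $v$. By compactness, all these measures can be taken from a finite family.

**Step 3: the perturbed processes.** Let $\Lambda$ be the set of $(j,k)$ such that $K_n/A\le2^j\le AK_n$ and $\psi_{j,k}(0)=\psi_{j,k}(1)=0$. The second condition removes a bounded number of indices at each level. For $\theta\in\mathbb R^\Lambda$ with $\max|\theta_{j,k}|=O(n^{-1/2})$ and $\ell\le\ell_0$, set
$$Q_\ell^\theta(dt)=Q_\ell(dt)+\frac1\varpi\sum_{i=1}^\ell\sum_{(j,k)\in\Lambda}\theta_{j,k}\,\psi_{j,k}'(t_i)\,dt_i\ \mu_{\ell,i,v_{j,k}}(dt_{-i}).$$

The added measure has mass zero. Its density with respect to $\mu_0^{\otimes\ell}$ is $O(n^{-1/2}K_n^{3/2})$, which tends to zero because $s>1$. So $Q_\ell^\theta$ is a probability measure. The term with index $i$ changes only the $i$-th marginal.

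Fill the blocks independently, using $Q_\ell^\theta$ for the short ones and $Q_\ell$ for the others. This defines a stationary law $P^\theta$ with marginal
$$H^\theta=H_\eta+\sum_\Lambda\theta_{j,k}\psi_{j,k}.$$

To verify (2.1), take an event in $\sigma(T_i,i\le0)$ and an event in $\sigma(T_i,i\ge m)$, and condition on the cuts. Suppose first that $m>2\ell_0$. The two conditional probabilities depend on disjoint sets of edges, so they are independent. The conditional covariance vanishes unless $0$ and $m$ lie in one block. Such a block is unperturbed, and the covariance is then at most $a_m$ in absolute value. Hence $\alpha(m)\le(1-\eta)^ma_m$.

For $m\le2\ell_0$, first remove the perturbation from the blocks containing $0$ or $m$. This changes the law by $o(1)$ in total variation. The two conditional probabilities then depend only on the edges left of $0$ and right of $m$, respectively. The same argument gives $\alpha(m)\le(1-\eta)^ma_m+o(1)\le a_m$.

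Finally, the laws of $(T_1,\dots,T_q)$ under $P^\theta$ and $P_0$ are within $2q\eta+o(1)$ in total variation. For small $\eta$, it follows that $P^\theta\in\mathcal N_q$ whenever $H^\theta$ satisfies (3.1).

**Step 4: Fisher information.** Reveal the cuts and all the observations in the blocks that meet $\{1,\dots,n\}$. A short block has density
$$f_\ell^\theta=f_\ell+\frac1\varpi\sum_{i=1}^\ell\sum_\Lambda\theta_{j,k}(2\delta_i-1)\psi_{j,k}(v_i)\,b_{\ell,i,v_{j,k}}(y_{-i})=(1+o(1))f_\ell.$$
In $\int(\partial f_\ell^\theta/\partial\theta_{j,k})^2/f_\ell^\theta\,d\nu$, the cross terms between different sites are $O(\|\psi_{j,k}\|_1^2)=o(1)$. By (6.11) and continuity, each diagonal term is at most $\varpi^{-2}(1+\eta)/\varsigma(v_{j,k})+o(1)$.

The revealed short blocks contain at most $n+2\ell_0$ sites. So, uniformly in $\theta$, the information about $\theta_{j,k}$ is at most
$$(1+C\eta)\,n/\varsigma(v_{j,k}), \tag{6.12}$$
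where $C$ is an absolute constant.

**Step 5: the Bayes risk.** Put $\bar\varsigma=\int\varsigma$ and $\gamma_j=M2^{-j(2s+1)}/\bar\varsigma$. Take
$$\theta_{j,k}=\sqrt{\gamma_j\,\varsigma(v_{j,k})}\ g_{j,k},$$
where the $g_{j,k}$ are i.i.d. with a smooth, symmetric, compactly supported density of variance $1-\eta$ and Fisher information at most $1+2\eta$. A smoothly truncated Gaussian density will do.

At each level in $\Lambda$, the ratio $\sum_k\theta_{j,k}^2/(M2^{-2js})$ tends to $1-\eta$ in probability. The coefficients of $H_\eta$ are $1-\eta$ times those of $H_0$, and have norm $o(2^{-js})$ because $s'>s$. Thus (3.1) holds with prior probability tending to one.

An estimator $\tilde F$ yields an estimator of $\theta$: take the coefficients of $\tilde F\circ G^{-1}-H_\eta$ and project them on the smallest box supporting the prior. Its squared error is at most the loss of $\tilde F$, and is always $O(\rho_n)$. Hence the minimax risk is at least the Bayes risk for $\theta$, minus $o(\rho_n)$.

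The van Trees inequality [12] bounds the Bayes risk of one coordinate from below by the inverse of the sum of the mean Fisher information and the information of the prior. By (6.12), this bound is at least $(1-C\eta)\varsigma(v_{j,k})/(n+\gamma_j^{-1})$. Summing over $k$ gives
$$(1-C\eta+o(1))\,\frac{M2^{-2js}\cdot2^j\bar\varsigma/n}{M2^{-2js}+2^j\bar\varsigma/n}.$$
The levels outside $\Lambda$ contribute at most $C\rho_n/A$ to $\mathcal R(\bar\varsigma/n)$. By (6.10), $\bar\varsigma\ge(1-\eta)D_*(P_0)$. Letting $n\to\infty$, then $A\to\infty$ and $\eta\to0$, proves (5.2). $\square$

### 6.4 Proof of Theorem 5.2

(a) By martingale convergence, restricting (2.2) to $W=1$ gives $\sigma_{\rm cov}^2(v)$. The two inequalities follow.

If $\sigma_*^2(v)=\sigma^2_{\rm ind}(v)$, then $\{T_0\le v\}$ is independent of $(Y_j)_{j\ne0}$. So, for every finite set $J\not\ni0$ and almost every $(v_j)_{j\in J}$,
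$$\mathbb P(T_0\le v,\ T_j\le v_j\text{ for }j\in J)=H(v)\,\mathbb P(T_j\le v_j\text{ for }j\in J).$$
By right continuity, $\{T_0\le v\}$ is independent of $(T_j)_{j\ne0}$. Conversely, under this independence the expectation in (2.2) is at least $\sigma^2_{\rm ind}(v)\mathbb EW^2$, and $\mathbb EW^2\ge1$.

(b) Equality holds if and only if the condition in (a) holds for almost every $v$. This means that $T_0$ is independent of $(T_j)_{j\ne0}$. By stationarity, that is equivalent to the independence of all the $T_i$.

(c) Let $T$ be the stationary concatenation of i.i.d. words. Each word is $(1)$ or $(S,S,S,S,1)$ with equal probability, where $S$ is a fresh variable with a $C^\infty$ density compactly supported in $(0,1/2)$. The type of the current word and the position in it form a finite, irreducible, aperiodic Markov chain. So $T$ is exponentially mixing, and $H$ is smooth.

Reveal the positions of the words. With positive probability, $0$ lies in a run $S,S,S,S$ whose other three inspections $V_j$ exceed $1/2$. The other observations then carry no information on this $S$. Hence $D_{\rm cov}>0$.

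Let $E=\{V_j>1/2\text{ for }2\le|j|\le4\}$. On $E$, these six $\delta_j$ show which of their sites belong to runs. There are three cases:

* If $(\delta_{-4},\delta_{-3})$ or $(\delta_{-3},\delta_{-2})$ equals $(0,1)$, then $T_0=T_{-1}$. Put $j^*=-1$.
* Otherwise, if $(\delta_2,\delta_3)$ or $(\delta_3,\delta_4)$ equals $(1,0)$, then $T_0=T_1$. Put $j^*=1$.
* Otherwise $T_0=1$. Put $j^*=1$.

For a bounded probability density $w$ on $[0,1]$, let $W=2^6\mathbf 1_E\,w(V_{j^*})$. Integrating first over $V_{-1}$ and $V_1$ shows that $W$ is admissible. Take $\Pi=W\delta_{j^*}$ in the first two cases and $\Pi=0$ in the third. Then
$$\sigma_*^2(v)\le C\int w(u)^2|H(u)-H(v)|\,du\le C\int w(u)^2|u-v|\,du.$$
With $w(u)$ proportional to $\mathbf 1_{\{|u-v|>\eta\}}/|u-v|$, the last integral is $O(1/\ln(1/\eta))$. Letting $\eta\to0$ gives $\sigma_*^2(v)=0$. $\square$

### 6.5 Proof of Theorem 5.3

Constants may now depend on $P$ and $v_0$. Let $w(v)=n^{1/20}(1-n^{1/20}|v-v_0|)_+$, and let $\lambda\in\mathbb R^p$ minimize $\int w\sigma_\lambda^2+|\lambda|^2/p$. Again $|\lambda|^2\le p$. This is the only property of $\lambda$ used in (6.3)–(6.5) and in the bound on $\bar m$, and none of these uses (3.1).

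We have $|H(v)-H(v_0)|\le C|v-v_0|$. So (6.3) and Proposition 6.2 give
$$\sup_{|v-v_0|\le2n^{-1/6}}|\sigma_\lambda^2(v)-\sigma^2|\to0,\qquad \sigma^2:=\sigma_*^2(v_0). \tag{6.13}$$

The function $w$ and its Lipschitz constant are at most $n^{1/10}$. The proof of Proposition 6.3 therefore gives
$$\max_{p<i\le n-p}|\hat Z_i-Z_i|=O_{\mathbb P}(Ln^{-2/5})=o_{\mathbb P}(n^{-1/3}).$$
Isotonic regression is a contraction in the supremum norm, so we may replace $\hat Z_i$ by $Z_i$. Note that $F(x_0)=H(v_0)$, since $H$ is continuous at $v_0$.

Fix $a\ne0$, and put $c=H(v_0)+an^{-1/3}$ and $v(t)=v_0+tn^{-1/3}$. By the characterization of isotonic regression through the greatest convex minorant, the fitted value is at most $c$ if and only if
$$\Psi_n(t)=n^{-1/3}\sum_{p<i\le n-p}(Z_i-c)\big(\mathbf 1_{\{V_i\le v(t)\}}-\mathbf 1_{\{V_i\le v_0\}}\big)$$
has a minimizer $t\ge0$.

Let $B_n(t)=n^{2/3}\big(\mathbb M[0,v(t)]-\mathbb M[0,v_0]\big)$. Uniformly over $v(t)\in[0,1]$,
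$$\Psi_n(t)=B_n(t)+n^{2/3}\int_{v_0}^{v(t)}\big(H-H(v_0)\big)-at+(1+t^2)\,o_{\mathbb P}(1). \tag{6.14}$$
There are three remainders:

* The omitted indices contribute $O(Ln^{-1/3})$.
* Integration by parts bounds $n^{2/3}\int_{v_0}^{v(t)}(H-c)\,d(\Gamma_n-{\rm id})$ by $(1+|t|)\,O_{\mathbb P}(n^{-1/6})$.
* The contribution of $\bar m$, divided by $1+t^2$, is at most $n^{1/3}\int|\bar m(v(u))|(1+u^2)^{-1}du$. This has mean at most $Ln^{-1/6}$.

The second term of (6.14) converges to $h_0t^2/2$ locally uniformly. By monotonicity of $H$, it is at least $t^2/C$ everywhere.

We turn to $B_n$. Let $g$ be a step function supported in $|t|\le2n^{1/6}$. The covariance computation in Proposition 6.4, together with (6.1) and (6.13), gives
$${\rm Var}\Big(\int g\,dB_n\,\Big|\,T\Big)=(\sigma^2+o(1))\|g\|_2^2,$$
where $o(1)$ tends to zero in $\mathbb L_2(\mathbb P)$, uniformly in $g$. Indeed, the off-diagonal terms and the squared means total at most $Ln^{-1/3}\|g\|_1^2\le Ln^{-1/6}\|g\|_2^2$.

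Given $T$, the summands are $2p$-dependent. For fixed $g$, their third absolute moments sum to $O(Ln^{-1/3})$. For a centred $2p$-dependent sum of variance one, the Kolmogorov distance to the normal law is at most $Cp^2$ times the sum of the third absolute moments [5]. Hence the finite-dimensional laws of $B_n$ converge to those of $\sigma B$. If $\sigma=0$, the variance bound alone suffices.

Fourth-order conditional cumulants of the summands vanish unless all four indices are within $6p$ of each other. So the fourth conditional cumulant of $B_n(t)-B_n(t')$ is $O(Ln^{-2/3}|t-t'|)$. Consequently,
$$\mathbb E\big(B_n(t)-B_n(t')\big)^4\le C|t-t'|^2\qquad\text{if } |t-t'|\ge n^{-1/6}\text{ and }|t|,|t'|\le2n^{1/6}.$$

By (6.5), $B_n$ is within $O_{\mathbb P}(Ln^{-1/12})$ of its linear interpolation $\tilde B_n$ on the grid $n^{-1/6}\mathbb Z$. Kolmogorov's criterion gives tightness on compact sets, and
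$$\mathbb E\sup_{|t|\le K}\tilde B_n(t)^4\le CK^2,\qquad 1\le K\le n^{1/6}.$$
Moreover, $\sup_t|B_n(t)|=O_{\mathbb P}(Ln^{1/6})$ by (6.5). A dyadic decomposition shows that $\sup_{|t|\ge K}|B_n(t)|/t^2\to0$ in probability, as $n\to\infty$ and then $K\to\infty$.

Thus the minimizers of $\Psi_n$ are tight, and $\Psi_n$ converges in law, uniformly on compact sets, to $\sigma B(t)+h_0t^2/2-at$. This continuous process has a unique minimizer. By the argmin continuous mapping theorem [17] and Brownian scaling, the minimizers of $\Psi_n$ converge in law to $a/h_0+(2\sigma/h_0)^{2/3}\mathsf Z$. Since $\mathsf Z$ is symmetric and has no atoms,
$$\mathbb P\big(n^{1/3}(\check F(x_0)-F(x_0))\le a\big)\to\mathbb P\big((4h_0\sigma^2)^{1/3}\mathsf Z\le a\big).$$
The NPMLE is the isotonic regression of the $\delta_i$, so the same proof with $\lambda=0$ gives the last assertion. $\square$

### 6.6 Proof of Theorem 5.4

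Keep Step 1 of Section 6.3, and now put $\varsigma=H_\eta(1-H_\eta)$. In the short blocks, perturb the density of the observations directly:
$$f_\ell^\theta=f_\ell+\frac1\varpi\sum_{i=1}^\ell\sum_\Lambda\theta_{j,k}\,\psi_{j,k}(v_i)\,f_\ell(v_{j,k},\delta_i;y_{-i})\,\frac{\delta_i-H_\eta(v_{j,k})}{\varsigma(v_{j,k})}.$$
The perturbation is uniformly $o(1)$. The summand with indices $i,j,k$ integrates to zero in $v_i$. Its integral in $y_{-i}$ is $\theta_{j,k}(2\delta_i-1)\psi_{j,k}(v_i)$.

Concatenating the blocks therefore gives a stationary sequence $(Y_i)$ in which $V_0$ is uniform and $\mathbb P(\delta_0=1\mid V_0)=H^\theta(V_0)$. The arguments of Step 3 show that its mixing coefficients are at most $a_m$ and that it satisfies the neighbourhood condition.

By Step 3, $H^\theta$ is the distribution function of a law on $[0,1]$. Given $(Y_i)$, draw the $T_i$ independently from this law, conditioned on $\mathbf 1_{\{T_i\le V_i\}}=\delta_i$. Then $T_0$ has that law and is independent of $V_0$. The mixing coefficients do not increase. So the process belongs to $\mathcal N_q^+$ whenever $H^\theta$ satisfies (3.1).

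In the Fisher information, the cross terms are again $o(1)$, and each diagonal term equals $\varpi^{-2}/\varsigma(v_{j,k})+o(1)$. Hence (6.12) holds, and Step 5 applies with $\bar\varsigma=\int H_\eta(1-H_\eta)$. This tends to $D_{\rm ind}(P_0)$ as $\eta\to0$. $\square$
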